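# An All-or-Nothing Curse of Dimensionality for Optimal Control of Accessible Control-Affine Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Tomlin gave Lax formulae for minimizing the maximum, or the minimum, of a cost over a time horizon. For convex costs and constraints, these formulae lead to convex programs when the dynamics is affine in the state. This paper determines what happens otherwise. We consider smooth, time-invariant, strongly accessible control-affine systems with independent input fields and a semialgebraic convex body of controls. If such a system is not affine in the state, then some convex, time-varying stage cost makes the value function strictly concave in all $n$ directions on a ball. This holds even if the nonlinearity is confined to one decoupled coordinate. Consequently, on an open set of initial states, computing the value to accuracy $\epsilon$ for convex, Lipschitz, time-varying data takes $\epsilon^{-n/2-1}$ oracle queries, up to a logarithmic factor. For state-affine systems, $O(\epsilon^{-4})$ queries suffice in every dimension.

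## I. Introduction

This paper concerns the two classes of optimal control problems in [1], where the terminal time either maximizes or minimizes the cost. Both are described by Hamilton-Jacobi (HJ) equations, and solving these on a grid has a cost exponential in the state dimension $n$. The Lax formulae in [1] discretize only time. They do not need convexity in the control, but their guarantee of global optimality needs convex data and dynamics that is affine in the state.

The same restriction on the dynamics appears in the convexity results for fixed-horizon Lax formulae [2], [3], in Hopf-based methods [4], and in recent convexity conditions for neural network approximation [5]. It reflects the fact that convex dynamics and convex costs yield convex value functions [6]. Formulae for nonlinear dynamics exist [7], but they lead to non-convex optimization. One would hope that a system with only a few nonlinear coordinates pays the exponential cost only in those coordinates.

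Known lower bounds do not decide this. The bounds for global optimization [8] use non-convex objectives. The bounds for dynamic programming [9], including a recent one for the value at a single state [10], take the worst case over a class of models. Here the system is arbitrary, fixed, and known, and all the unknown data are convex.

Under Assumption 1 below, we prove two results for every system that is not state-affine.

1. A convex, time-varying stage cost can make the value function strictly concave in all $n$ directions on a ball. Hence every smooth minimization problem on an $n$-dimensional ball is a control problem for that system with convex data (Theorem 1 and Corollary 1).
2. On a nonempty open set of initial states, both classes of problems have query complexity $\epsilon^{-n/2-1}$, up to a logarithmic factor (Theorem 2). This many queries suffice to learn the data on the entire reachable set.

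The main difficulty is that the nonlinearity may provide only one concave direction. We show that concavity can be amplified near a conjugate point and moved to other directions, after which the same nonlinearity can be used again.

Several ingredients are known. Choosing a value function first and reading off the stage cost is the converse HJ method [11]. Steering a linearized Hamiltonian flow by the Hessian of a potential appears in [12], where that Hessian has no sign constraint. Our upper bound adapts Dudley's approximation of convex bodies [13], and our lower bound ends with the usual hidden-bump argument [8].

Section II states the problems and the complexity model. Section III locates the non-convexity of a system, and Section IV spreads it to all directions. Section V derives the complexity bounds, Section VI gives examples, and Section VII concludes.

## II. Optimal Control Problems and Query Complexity

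A trajectory $\mathrm{x}$ solves
$$\dot{\mathrm{x}}(s)=f(\mathrm{x}(s),\alpha(s)),\quad s\in[0,T],\qquad f(x,a)=f_0(x)+G(x)a, \tag{1}$$
for a measurable control signal $\alpha:[0,T]\to A$.

**Assumption 1 (Regularity and accessibility).**

1. $A\subset\mathbb R^m$ is compact, convex, and semialgebraic, with nonempty interior.
2. $f_0$ and $G$ are $C^\infty$ and Lipschitz on $\mathbb R^n$, and $G(x)$ has rank $m$ for all $x$.
3. At every $x$, the columns of $G$, together with the iterated Lie brackets of $f_0$ and these columns, span $\mathbb R^n$ (strong accessibility).

We call the system *state-affine* if, for some matrix $M$,
$$f(x,A)=Mx+f(0,A)\quad\text{for all }x\in\mathbb R^n. \tag{2}$$
This is the requirement on time-invariant dynamics in Condition 2 of [1], written in terms of velocity sets.

The stage cost $L$, terminal cost $g$, and state constraint $c$ are real functions on $[0,T]\times\mathbb R^n$. We call them *convex data* if each is convex in $x$ and Lipschitz in $(t,x)$. Along a trajectory, let
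$$J(\tau):=\int_0^\tau L(s,\mathrm{x}(s))\,ds+g(\tau,\mathrm{x}(\tau)).$$

**Problem 1.** Given $\mathrm{x}(0)=x_0$, find $\vartheta_1(x_0):=\inf_\alpha\max_{\tau\in[0,T]}J(\tau)$ subject to $c(s,\mathrm{x}(s))\le0$ on $[0,T]$.

**Problem 2.** Given $\mathrm{x}(0)=x_0$, find $\vartheta_2(x_0):=\inf_\alpha\min_{\tau\in[0,T]}J(\tau)$ subject to $c(s,\mathrm{x}(s))\le0$ on $[0,\tau]$.

These values can be discontinuous in the data. The HJ equations in [1], following [14], are therefore posed for
$$V_1(x_0,z):=\inf_\alpha\max\Big\{\max_{s\le T}c(s,\mathrm{x}(s)),\ \max_\tau J(\tau)-z\Big\},$$
$$V_2(x_0,z):=\inf_\alpha\min_\tau\max\Big\{\max_{s\le \tau}c(s,\mathrm{x}(s)),\ J(\tau)-z\Big\}.$$
We set $z=0$, since $z$ can be absorbed in $g$.

Fix $f$, $A$, $T$, and $x_0$. A *query* at $(t,x)$ returns the value and one $x$-subgradient of each of $L,g,c$. Let $Q_i(\epsilon)$ be the least number of adaptive queries with which a randomized algorithm finds $V_i(x_0,0)$ within $\epsilon$, with probability at least $2/3$, for all 1-Lipschitz convex data. The algorithm knows the system, and all other computation is free.

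Throughout, $\bar v>0$ bounds $|f(x,a)|$ for $a\in A$ and $x$ within distance 1 of the states reachable from $x_0$ during $[0,T]$. The symbol $D$ denotes differentiation in the state, and symmetric matrices are ordered as quadratic forms.

## III. Convexity Defects of the Hamiltonian

Let $h(\eta):=\max_{a\in A}\eta\cdot a$, and define
$$H(x,p):=\max_{a\in A}p\cdot f(x,a)=p\cdot f_0(x)+h(G(x)^\top p),\qquad Z(x,p):=D\big(G(x)^\top p\big).$$
The sign of $p$ is opposite to that in [1] because we work with the cost-to-come.

The functions $h$ and $\omega(\eta):=\operatorname{diam}\partial h(\eta)$ are semialgebraic. Hence $\mathbb R^m$ has a finite partition into smooth embedded semialgebraic manifolds, called strata, on each of which $h$ and $\omega$ are smooth and $\omega$ is either zero or positive [15, Ch. 9]. Fix such a partition.

A point of an open stratum is called *regular*. A stratum of dimension $m-1$ with $\omega>0$ is called a *wall*. At a point of a wall, every subgradient of $h$ has the same tangential component. Thus $\partial h(\eta)$ is a segment of length $\omega(\eta)$ normal to the wall. Define
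$$A_0:=\{\nabla h(\eta):\eta\text{ regular}\},\qquad \mathcal N:=\{\text{unit normals of walls}\}\cup\bigcup_{\eta\text{ regular}}\operatorname{range}\nabla^2h(\eta).$$

We call $x$ a *defect* if there is $p$ for which $\eta=G(x)^\top p$ satisfies one of the following:

- **(D1)** $\eta$ is regular, and $H_{xx}(x,p)$ has a positive eigenvalue.
- **(D2)** $\eta$ lies on a wall with normal $\nu$, and $Z(x,p)^\top\nu\ne0$.

Denote the set of defects by $\mathcal D$.

**Lemma 1 (Existence of defects).** Suppose Assumption 1 holds. Then $A_0$ affinely spans $\mathbb R^m$, $\mathcal N$ spans $\mathbb R^m$, and $\mathcal D$ is open. If the system is not state-affine, then $\mathcal D\neq\emptyset$.

**Proof.** See Appendix A.

**Condition 1.** Some trajectory from $x_0$ meets $\mathcal D$ before time $T$.

For a system that is not state-affine, Condition 1 holds for every $T>0$ and every $x_0$ in the nonempty open set $\mathcal D$.

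## IV. Reversal of Convexity by a Convex Stage Cost

Assumption 1 is in force throughout this section. We describe which Hessians of the cost-to-come a convex stage cost can produce, and then show that one of them is negative definite.

### A. Fronts and attainable Hessians

For a function $W(t,x)$, let
$$\ell_a[W]:=W_t+DW\cdot f(x,a),\qquad L_W:=\max_{a\in A}\ell_a[W]=W_t+H(x,DW).$$
A *characteristic* of $W$ is a trajectory with $DW\cdot\dot{\mathrm{x}}=H(\mathrm{x},DW)$ almost everywhere.

A *front* on $[0,t_1]$, where $0<t_1<T$, consists of a tube and a function. The tube is formed by closed balls $\Omega_t$ whose centers $\xi(t)$ and radii $r(t)>0$ are Lipschitz. The function $W$ is $C^{1,1}$ near the tube in $[0,t_1]\times\mathbb R^n$, and $W(0,\cdot)=0$. We require:

- **(F1)** $L_W(t,\cdot)$ is convex on $\Omega_t$ for each $t$.
- **(F2)** Each point of $\Omega_{t_1}$ is the endpoint of a characteristic that starts at $x_0$ and stays in the tube.

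A smooth function $U$ is *safe* at $(t,x)$ if $D^2\ell_a[U](t,x)>0$ for all $a\in A$. This is an open condition, and it makes $L_U$ locally convex in $x$.

A triple $(t,x,S)$ is *attainable* if some front on $[0,t]$ has $\xi(t)=x$ and, near $(t,x)$, agrees with a smooth safe function $U$ such that $D^2U(t,x)=S$. For $t<T$, let $\mathcal K(t,x)$ be the set of $S$ for which $(t,x,S)$ is a limit of attainable triples.

**Lemma 2 (Initial front).** If Condition 1 holds, then $\mathcal K(t,x)\ne\emptyset$ for some $t<T$ and $x\in\mathcal D$.

**Proof.** See Appendix C.

### B. Operations on attainable Hessians

The next two lemmas continue a front through regular points and across a wall.

**Lemma 3 (Regular continuation).** Let $(t_1,x_1,S_1)$ be attainable, $t_1<t_2<T$, and $\lambda>0$. Let $\eta$ be regular, $a=\nabla h(\eta)$, and $0\le B\le\nabla^2h(\eta)$. Let $\dot\xi=f(\xi,a)$ with $\xi(t_1)=x_1$, and let $p(t)$ be smooth with $G(\xi)^\top p=\eta$. Along $(\xi,p)$, write $F=Df(\cdot,a)$ and $\Theta=D^2(p\cdot f(\cdot,a))$, and define
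$$\mathcal R(S):=F^\top S+SF+\lambda\Theta+\lambda^{-1}(\lambda Z+G^\top S)^\top B(\lambda Z+G^\top S). \tag{3}$$
If a smooth symmetric $S(t)$ satisfies $S(t_1)>S_1$ and $\dot S+\mathcal R(S)>0$ on $[t_1,t_2]$, then $S(t_2)\in\mathcal K(t_2,\xi(t_2))$.

**Proof.** See Appendix D.

**Lemma 4 (Crossing a wall).** Let $\eta=G(x)^\top p$ lie on a wall with unit normal $\nu$, and let $S\in\mathcal K(t,x)$. Put $b=G(x)\nu$ and $v=Z(x,p)^\top\nu+Sb$. Then $S-\theta vv^\top\in\mathcal K(t,x)$ whenever $\theta\ge0$ and
$$\theta|v|<\frac{\omega(\eta)}{4\max\{6\bar v,\ \omega(\eta)|b|\}}. \tag{4}$$

**Proof.** See Appendix E.

Scaling the costate separates the effects of transport, control, and non-convexity.

**Lemma 5 (Four rules).** Let $S\in\mathcal K(t,x)$.

- **(R1)** If $\lambda>0$ and $S'\ge\lambda S$, then $S'\in\mathcal K(t,x)$.
- **(R2)** Let $a\in A_0$ and $0<s<T-t$. Suppose the time-$s$ flow of $f(\cdot,a)$ maps $x$ to $x'$ with Jacobian $\Phi$. Then $\Phi^{-\top}S\Phi^{-1}\in\mathcal K(t+s,x')$.
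- **(R3)** Let $b=G(x)\nu$ with $\nu\in\mathcal N$. If $1+b^\top Sb>0$, then $S(I+bb^\top S)^{-1}\in\mathcal K(t,x)$.
- **(R4)** If $x\in\mathcal D$, there is a symmetric $\Psi$, independent of $S$ and with a positive eigenvalue, such that $S-\theta\Psi\in\mathcal K(t,x)$ for all $\theta>0$.

**Proof.** See Appendix F.

### C. Focusing and growth of the index

Rules (R1)–(R3) preserve positive semidefiniteness, and $\Psi$ in (R4) may have rank one. The following lemma lets us move existing concave directions away from the one that $\Psi$ provides.

**Lemma 6 (Focusing).** Let $\mathcal K(t,x)\neq\emptyset$. Arbitrarily near $(t,x)$, there is a point $(t',x')$ with an invertible matrix $X$ such that the following holds for every subspace $E$. If some $S\in\mathcal K(t,x)$ is negative definite on $E$, then
$$-X\Pi_EX^\top\in\mathcal K(t',x'),$$
where $\Pi_E$ is the orthogonal projection onto $E$.

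**Proof.** See Appendix G.

**Lemma 7 (Full index).** If Condition 1 holds, then some attainable triple $(t,x,S)$ has $S<0$.

**Proof.** We show by induction on $k\le n$ that some $\mathcal K(t,x)$ with $x\in\mathcal D$ contains a matrix that is negative definite on a $k$-dimensional subspace. Lemma 2 gives $k=0$.

Suppose the claim holds for some $k<n$. We apply Lemma 6 twice, staying in the open set $\mathcal D$. The first application gives $S'\in\mathcal K(t',x')$ with $S'\le0$ and rank $k$. This matrix is negative definite on every $k$-dimensional $E$ with $E\cap\ker S'=\{0\}$, and such $E$ are dense in the Grassmannian. The second application and closedness therefore give $-X\Pi_EX^\top\in\mathcal K(t'',x'')$ for *every* $k$-dimensional $E$.

Take $\Psi$ from (R4) at $x''$, and take $e$ with $e^\top\Psi e>0$. Choose $E$ with $XE\perp e$. Then $S'':=-X\Pi_EX^\top$ is negative definite on $XE$, and $S''e=0$. For small $\theta>0$, the matrix $S''-\theta\Psi$ is negative definite on $XE$, and its Schur complement in the direction $e$ is
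$$-\theta\, e^\top\Psi e+O(\theta^2)<0.$$
It is thus negative definite on $XE\oplus\mathbb Re$, and it belongs to $\mathcal K(t'',x'')$ by (R4). This completes the induction.

For $k=n$, the lemma follows because negative definiteness is an open condition. ∎

### D. A strictly concave cost-to-come

**Theorem 1 (Reversal of convexity).** Suppose Assumption 1 and Condition 1 hold. There exist times $0<t_1<t_2<T$, constants $\mu,\kappa>0$, a Lipschitz stage cost $L$ that is convex in $x$, a Lipschitz function $W$ on $[0,t_2]\times\mathbb R^n$, a tube of balls $\Omega_t$, and a closed ball $Y\subset\Omega_{t_2}$ of positive radius with the following properties.

1. Every trajectory, from any initial state, satisfies
$$\int_0^tL(s,\mathrm{x}(s))\,ds\ge W(t,\mathrm{x}(t)),\qquad t\in[0,t_2]. \tag{5}$$
2. For $t\in[t_1,t_2]$, $W(t,\cdot)$ is a quadratic polynomial on $\Omega_t$ with Hessian at most $-\mu I$.
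3. For each $y\in Y$, there is a trajectory $\mathrm{x}_y$ with $\mathrm{x}_y(0)=x_0$ and $\mathrm{x}_y(t_2)=y$ that attains equality in (5) for all $t$. For $t\in[t_1,t_2]$, the ball of radius $\kappa$ about $\mathrm{x}_y(t)$ lies in $\Omega_t$, and $|\mathrm{x}_y(t)-\mathrm{x}_{y'}(t)|\ge\kappa|y-y'|$.

**Proof.** See Appendix H.

**Corollary 1.** Suppose Assumption 1 holds and the system is not state-affine. Let $i\in\{1,2\}$ and $c\equiv-1$.

1. There are convex data, with $g$ depending only on time, for which $\vartheta_i$ is a strictly concave quadratic polynomial on a ball of initial states.
2. Suppose Condition 1 holds, and take $L,Y,\mu$ from Theorem 1. For every continuous $\varphi:Y\to\mathbb R$ with $\varphi+|\cdot|^2/2$ convex, there is a Lipschitz $g$, convex in $x$, such that $\vartheta_i(x_0)=\mu\min_Y\varphi$. The optimal terminal states are exactly the minimizers of $\varphi$. In particular, every nonempty closed subset of $Y$ occurs as the set of optimal terminal states.

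**Proof.** See Appendix I.

## V. Complexity Analysis

**Theorem 2 (Dichotomy).** Suppose Assumption 1 holds.

1. If the system is state-affine, then, for every $x_0$ and $\epsilon\in(0,1)$,
$$Q_1(\epsilon)\le C\epsilon^{-3},\qquad Q_2(\epsilon)\le C\epsilon^{-4},$$
where $C$ depends only on $T$ and $\bar v$.
2. Otherwise, Condition 1 holds on a nonempty open set of initial states. For each $x_0$ satisfying Condition 1, there are $C_1,C_2>0$, depending on the system, $T$, and $x_0$, such that
$$C_1\,\epsilon^{-n/2-1}\le Q_i(\epsilon)\le C_2\,\epsilon^{-n/2-1}\log(1/\epsilon),\qquad i=1,2, \tag{6}$$
for all sufficiently small $\epsilon$.

The upper bounds are achieved by deterministic algorithms. The lower bound uses one known stage cost and $c\equiv-1$, and it also applies to computing $\vartheta_i(x_0)$.

**Proof.** See Appendix J.

For multi-robot systems, the constant in the lower bound can be made uniform. Consider $R$ copies of (1), each starting at $x_0$. Measure the joint state, and hence the Lipschitz constants of the data, by $\|x\|^2:=R^{-1}\sum_{r=1}^R|x^r|^2$.

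**Corollary 2 (Multi-robot systems).** Suppose one robot satisfies Assumption 1 and Condition 1. There is $\epsilon_0>0$, independent of $R$, such that the $R$-robot system has
$$Q_i(\epsilon)\ge(\epsilon_0/\epsilon)^{nR/2+1}\quad\text{for all }R\ge1,\ \epsilon\le\epsilon_0,\ i=1,2.$$

**Proof.** See Appendix K.

**Remark 1.** The exponents in part 1 of Theorem 2 are not claimed to be sharp. Their point is that they do not depend on $n$.

## VI. Examples

### A. One nonlinear coordinate

For a real parameter $\delta$, consider
$$\dot{\mathrm{x}}_1=\alpha_1+\delta\sin\mathrm{x}_1,\qquad\dot{\mathrm{x}}_j=\alpha_j\quad(2\le j\le n),\qquad A=[-1,1]^n.$$
For $\delta=0$, the system is state-affine. For $\delta\ne0$, we have $H_{xx}=-\delta p_1\sin x_1\,e_1e_1^\top$ at regular points, so $\mathcal D\supset\{\sin x_1\ne0\}$. Condition 1 then holds for all $x_0$ and $T$, and so does (6). Each of the $n-1$ decoupled integrators adds $1/2$ to the exponent.

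### B. Dubins cars

Let $f(x,a)=(\cos x_3,\sin x_3,a)$ and $A=[-1,1]$. The field $e_3$ and the brackets $[e_3,f_0]$ and $[e_3,[e_3,f_0]]$ span $\mathbb R^3$. Every state satisfies (D1). By Corollary 2, controlling $R$ cars from a common initial state with convex data needs at least $(\epsilon_0/\epsilon)^{3R/2+1}$ queries, even without obstacles or collision constraints.

### C. Discussion

Accessibility cannot be dropped. The system $\dot{\mathrm{x}}_1=\sin\mathrm{x}_1$, $\dot{\mathrm{x}}_j=\alpha_j$ $(j\ge2)$ is not state-affine. Its trajectories from any $x_0$ nevertheless form a convex set, so the proof of part 1 of Theorem 2 applies.

The rank condition on $G$ cannot be dropped either. Let $A=[-1,1]^n$ and
$$\dot{\mathrm{x}}_1=2+\alpha_1,\qquad\dot{\mathrm{x}}_2=\mathrm{x}_1\alpha_2,\qquad\dot{\mathrm{x}}_j=\alpha_j\quad(j\ge3).$$
This system is strongly accessible and not state-affine. The trajectories for which $\mathrm{x}_1$ vanishes at a given time form a convex set, as do those for which it does not change sign. Moving the crossing time by at most $\epsilon$, within its feasible interval, requires only an $O(\epsilon)$ change of $\alpha_1$ in $L^1$. Thus $O(1/\epsilon)$ convex problems suffice, and $Q_i(\epsilon)=O(\epsilon^{-5})$ for every $n$.

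## VII. Conclusion and Future Work

Under Assumption 1, the state-affine dynamics of [1] marks an exact boundary for convex, time-varying data. Inside it, the exponent of the query complexity is bounded independently of the dimension. Outside it, the exponent is $n/2+1$ from every initial state that can reach a defect before time $T$. An efficient method with a global guarantee for such a system must therefore use more about the data than convexity and Lipschitz continuity. The construction uses time-varying costs, and the exponent for time-invariant data is not determined here.

## Appendix

### A. Proof of Lemma 1

(i) *Generic lines.* Let $\eta:\mathbb R^k\to\mathbb R^m$ be a smooth submersion, and fix a direction in $\mathbb R^k$. On almost every line in that direction, $\eta$ is regular except at isolated points, where it crosses an $(m-1)$-dimensional stratum transversally.

Indeed, the closures of the lower-dimensional strata and the frontiers of the $(m-1)$-dimensional strata are semialgebraic of dimension at most $m-2$. Almost every line misses their preimages. Transversality follows from Sard's theorem, applied to the projection along the given direction on each remaining preimage hypersurface.

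(ii) *Spanning.* On the dense set of regular points, $h(\eta)=\eta\cdot\nabla h(\eta)$. Hence the closed convex hull of $A_0$ is $A$, and $A_0$ affinely spans $\mathbb R^m$.

Suppose $w\ne0$ is orthogonal to $\mathcal N$. A generic line in the direction $w$ crosses no wall, so $h$ is differentiable along it. Its second derivative vanishes at the regular points, so $h$ is affine on that line. The slopes at $\pm\infty$ give $h(w)=-h(-w)$. Then $A$ lies in a hyperplane, a contradiction.

(iii) *Openness.* Given $\eta=G(x)^\top p$, define
$$p(x'):=p+G(x')\big(G(x')^\top G(x')\big)^{-1}\big(\eta-G(x')^\top p\big). \tag{7}$$
This field is smooth, $p(x)=p$, and $G(x')^\top p(x')=\eta$. Thus (D1) and (D2) persist near $x$.

(iv) Suppose $\mathcal D=\emptyset$. Apply (i) to the submersion $(x,p)\mapsto G(x)^\top p$ and a direction $(e,0)$. A transversal crossing of a wall would give $\nu\cdot Ze\ne0$, which is (D2). Hence $H$ is differentiable along a generic line. Since (D1) fails, its second derivative is nonpositive off a discrete set, so $H$ is concave on that line. By continuity, $H(\cdot,p)$ is concave for all $p$.

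The function $H(x,p)+H(x,-p)$ is nonnegative and concave on $\mathbb R^n$, hence constant in $x$. Both summands are therefore affine, and we can write $H(x,p)=u(p)\cdot x+H(0,p)$. The limit $u(p)\cdot x=\lim_{s\to\infty}H(sx,p)/s$ is convex and positively homogeneous in $p$. The same holds with $-x$ in place of $x$, so $u(p)=M^\top p$ for some $M$. Equality of support functions gives (2). ∎

### B. Three tools

(i) *Accessibility.* We use Krener's theorem in the following form; see [16] and the proof of [17, Thm. 8.1]. Suppose a family of smooth vector fields on $\mathbb R^k$ is bracket generating. From any point, one can follow $k$ of the fields for arbitrarily small positive times so that the endpoint has invertible derivative with respect to these times.

By Lemma 1 and Assumption 1, the fields $(1,f(\cdot,a))$, $a\in A_0$, are bracket generating on $\mathbb R^{1+n}$. Fixing the total time gives the following statement.

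From any $x$, there is an arbitrarily short trajectory $\xi$ on $[0,s]$, with successive controls $a_1,\dots,a_{n+1}\in A_0$ and switching times $0<s_1<\dots<s_n<s$, such that the vectors
$$\frac{\partial\xi(s)}{\partial s_j}=\Phi(s)\Phi(s_j)^{-1}G(\xi(s_j))(a_j-a_{j+1}),\qquad j=1,\dots,n, \tag{8}$$
form a basis of $\mathbb R^n$. Here $\Phi$ is the Jacobian of the flow from time 0.

(ii) *Continuing a front.* The final radius of a front on $[0,t_1]$ can be reduced to any smaller $r'>0$. To do so, replace $r(t)$ by
$$\min\{r(t),\ r'+(\bar v+\operatorname{Lip}\xi)(t_1-t)\}.$$
This preserves (F1) and (F2).

The set of maximizing velocities in $H(x,DW)$ is nonempty, compact, convex, and upper semicontinuous in $(t,x)$. Hence characteristics exist locally backward in time [18, Ch. 2]. To continue a front, it therefore suffices to check (F1) on the added tube and to check that backward characteristics from its final ball stay in it. The latter is automatic on any interval where $\dot r\le-\bar v-|\dot\xi|$.

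(iii) *Blending.* Suppose $U$ and $U'$ are safe and $D^2U'>D^2U$ near $(t_1,x_1)$. Let $\chi(t)$ be smooth and nondecreasing, equal to 0 for $t\le t_1$ and to 1 for $t\ge t_1+\delta$. Then $W=(1-\chi)U+\chi U'$ satisfies
$$\ell_a[W]=\dot\chi\,(U'-U)+(1-\chi)\ell_a[U]+\chi\,\ell_a[U'].$$
Thus $W$ is safe on a neighborhood that does not depend on $\delta$. No relation between $DU$ and $DU'$ is needed.

### C. Proof of Lemma 2

Follow a trajectory from $x_0$ into $\mathcal D$, and then apply (8) and the inverse function theorem. This gives $t_0\in(0,T)$ and a closed ball in $\mathcal D$, with center $x_1$ and radius $\rho$, all of whose points are reachable at time $t_0$. On $[0,t_0+\delta]$, put
$$W=(t-t_0)_+^2\,|x-x_1|^2,\qquad\xi\equiv x_1,\qquad r(t)=\rho-\bar v(t-t_0).$$
For $t\le t_0$, we have $L_W=0$, and every trajectory is a characteristic. For $t>t_0$,
$$D^2\ell_a[W]=(t-t_0)\big(4I+O(t-t_0)\big).$$
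Hence, for small $\delta$, (F1) holds and $W$ is safe at the final point. The speed bound gives (F2). ∎

### D. Proof of Lemma 3

With $y=x-\xi(t)$, define
$$U'(t,x):=\lambda p(t)\cdot y+\tfrac12y^\top S(t)y.$$
By homogeneity, $h$ is smooth near $\lambda\eta$, where its gradient is $a$ and its Hessian is $\nabla^2h(\eta)/\lambda$. The $x$-derivative of $G^\top DU'$ at $\xi(t)$ is $\lambda Z+G^\top S$. The chain rule therefore gives
$$D^2L_{U'}(t,\xi(t))\ge\dot S+\mathcal R(S)>0.$$
Thus $L_{U'}$ is convex in $x$ on a tube about $\xi$.

Add $k(t)I$ to $S(t)$, where $k\ge0$ is smooth, nondecreasing, and arbitrarily small, and $\dot k$ is large at $t_1$ and $t_2$. The strict inequalities persist, and $U'$ becomes safe at both ends.

Near $\xi$, the characteristics of $U'$ are the integral curves of the smooth field $H_p(x,DU')$, and $\xi$ is one of them. Let $\Lambda$ be a Lipschitz constant of this field.

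Take $\rho$ small and $\delta=\rho/(2\bar v)$. Reduce the final radius of the given front to $2\rho$. Blend its final function into $U'$ on $[t_1,t_1+\delta]$, and use $U'$ afterwards. Center the tube at $\xi$. Let its radius decrease linearly from $2\rho$ to $\rho$ during the blend, and then equal $\rho e^{-\Lambda(t-t_1-\delta)}$.

Backward characteristics stay in this tube, by Gronwall's inequality after the blend and by the speed bound during it. By Appendix B, $(t_2,\xi(t_2),S(t_2)+k(t_2)I)$ is attainable. Let $k\to0$. ∎

### E. Proof of Lemma 4

We may assume $\theta>0$ and $v\neq0$. Since (4) is strict, approximation using (7) reduces the lemma to the following case: $(t_1,x_1,S_1)$ is attainable, $S>S_1$, and $(t,x)=(t_1,x_1)$.

(i) *Construction.* Let $\omega=\omega(\eta)$ and $\gamma=4\theta/\omega$. By (4),
$$6\gamma|v|\bar v<1,\qquad 4\theta|v||b|<1. \tag{9}$$
Let $d$ be the signed distance to the wall near $\eta$, with $\nabla d(\eta)=\nu$. Choose $q$ with $G(x_1)^\top q=\nu$. With $y=x-x_1$, a shifted time $u$, and a constant $\Lambda$ to be chosen, define
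$$U^-:=(p+uq/\gamma)\cdot y+\tfrac12y^\top(S+\Lambda uI)y,$$
$$\sigma:=d(G^\top DU^-),\qquad U^+:=U^--\tfrac\theta2\sigma^2.$$
Let $W=U^-$ where $\sigma\le0$, and $W=U^+$ where $\sigma\ge0$. Then $W$ is $C^{1,1}$.

At $(u,x)=(0,x_1)$, we have $\sigma=0$, $\sigma_u=1/\gamma$, and $D\sigma=v$. Moreover,
$$\ell_a[U^+]=\ell_a[U^-]-\sigma m_a,\qquad m_a:=\theta\big(\sigma_u+D\sigma\cdot f(x,a)\big).$$
By (9), $m_a(0,x_1)=\frac\omega4(1+\gamma v\cdot f)<\omega/2$.

(ii) *Safety.* At $(0,x_1)$, up to bounded terms independent of $\Lambda$, the matrices $D^2\ell_a[U^-]$ and $D^2\ell_a[U^+]$ equal
$$\Lambda I\quad\text{and}\quad\Lambda\big(I-\theta(vb^\top+bv^\top)\big),$$
respectively. By (9), the second is at least $\Lambda I/2$. Fix $\Lambda$ so large that both $U^-$ and $U^+$ are safe at $(0,x_1)$.

(iii) *Convexity near $(0,x_1)$.* Fix $u$. The function $L_W$ is continuous, and it is locally convex on each side of the smooth hypersurface $\{\sigma=0\}$. Consider a line crossing this hypersurface in a direction $e$ with $\partial_e\sigma>0$.

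At the crossing, $\eta'=G^\top DU^-$ lies on the wall. The endpoints $a^\pm$ of $\partial h(\eta')$ are both maximizers in $L_W$, and $a^+-a^-=\omega(\eta')\nabla d(\eta')$. The right derivative of $L_W$ along the line minus its left derivative is therefore at least
$$\partial_e\ell_{a^+}[U^+]-\partial_e\ell_{a^-}[U^-]=\big(\omega(\eta')-m_{a^+}\big)\,\partial_e\sigma>0.$$
So $L_W$ is convex on every line transversal to the hypersurface. Almost every line is transversal, and continuity gives convexity on all lines.

(iv) *The tube.* Take $\rho$ small, $\delta=2\gamma|v|\rho$, and $u=t-t_1-2\delta$. For $|y|\le\rho$ and $|u|\le2\delta$,
$$\sigma=u/\gamma+v\cdot y+O(\rho^2).$$
Hence $\sigma<0$ on this ball for $t\in[t_1,t_1+\delta]$, while $\sigma>0$ at $(t,x)=(t_1+3\delta,x_1)$.

Blend the given front into $U^-$ on $[t_1,t_1+\delta]$. The small shift of time does not affect the strict inequalities in Appendix B(iii). Then use $W$ until $t_1+3\delta$. Center the tube at $x_1$ with radius $\rho-\bar v(t-t_1)$, which is positive by (9).

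This is a front whose final function is $U^+$. As $\rho\to0$, its final triple tends to $(t_1,x_1,S-\theta vv^\top)$. ∎

### F. Proof of Lemma 5

(i) Use the field (7) to define $p(t)$ in Lemma 3. Suppose $S_1\in\mathcal K(t_1,x_1)$ and
$$S(t_1)\ge S_1,\qquad\dot S=-\mathcal R(S)\quad\text{on }[t_1,t_2]. \tag{10}$$
Then $S(t_2)\in\mathcal K(t_2,\xi(t_2))$. To see this, add $\varepsilon I$ to both the initial value and the right side of (10). Apply Lemma 3 from attainable triples converging to $(t_1,x_1,S_1)$, and then let $\varepsilon\to0$. All limits follow from continuous dependence for ODEs.

(ii) Multiplying $W$ by a positive constant preserves fronts and safety. Together with $t_2\downarrow t_1$ in (10), this proves (R1). Taking $B=0$ and $\lambda\to0$ gives $\dot S=-F^\top S-SF$, which proves (R2).

(iii) For (R3), note that $S(\theta)=S(I+\theta bb^\top S)^{-1}$ exists on $[0,1]$ and solves
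$$\frac{dS}{d\theta}=-Sbb^\top S. \tag{11}$$
If $\nu\in\operatorname{range}\nabla^2h(\eta)$, then $B=k\nu\nu^\top$ is admissible for small $k>0$. In the time variable given by $t=t_1+\lambda\theta/k$, equation (10) converges to (11) as $\lambda\to0$, and the base point converges to $(t_1,x_1)$.

If $\nu$ is a wall normal, apply Lemma 4 to $S/\lambda$ and multiply the result by $\lambda$. This shows that Lemma 4 holds with
$$v_\lambda=\lambda Z^\top\nu+Sb$$
in place of $v$, with the same bound (4). Letting $\lambda\to0$ shows that sufficiently small Euler steps for (11) preserve $\mathcal K(t,x)$, uniformly for bounded $S$. Convergence of Euler's method and closedness prove (R3).

(iv) In case (D1), take $B=\nabla^2h(\eta)$ and $t=t_1+\theta/\lambda$. As $\lambda\to\infty$, equation (10) converges to
$$\frac{dS}{d\theta}=-(\Theta+Z^\top BZ)=-H_{xx}(x,p).$$
So (R4) holds with $\Psi=H_{xx}(x,p)$.

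In case (D2), use $v_\lambda$ with the step $\theta/\lambda^2$, which satisfies (4) for large $\lambda$. The limit gives (R4) with $\Psi=Z^\top\nu\nu^\top Z$. ∎

### G. Proof of Lemma 6

(i) Take a short trajectory from $x$ as in (8), and let $(t',x')=(t+s,\xi(s))$. Choose a basis $\nu_1,\dots,\nu_m$ from $\mathcal N$, and define
$$b_{jl}:=\Phi(s_j)^{-1}G(\xi(s_j))\nu_l,\qquad\Gamma:=\sum_{j,l}b_{jl}b_{jl}^\top.$$
By (8), $\Gamma>0$. Put $X:=\Phi(s)^{-\top}\Gamma^{-1}$.

(ii) Let $S'\in\mathcal K(t,x)$ satisfy $S'+\Gamma^{-1}>0$. Then $I+\Gamma'S'$ is invertible whenever $0\le\Gamma'\le\Gamma$. Indeed, suppose $y=-\Gamma'w$ with $w=S'y$. Then
$$y^\top(S'+\Gamma^{-1})y=w^\top(\Gamma'\Gamma^{-1}\Gamma'-\Gamma')w\le0,$$
so $y=0$.

Follow the trajectory by (R2), and apply (R3) with each $\nu_l$ at each switching time. Pull all matrices back to $x$ by $\Phi$. In these coordinates, (R2) does nothing. Rule (R3) replaces the current matrix $\tilde S=S'(I+\Gamma'S')^{-1}$ by the same expression with $\Gamma'+b_{jl}b_{jl}^\top$ in place of $\Gamma'$.

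Each such step is permitted. By the invertibility just proved,
$$1+\theta\, b_{jl}^\top\tilde Sb_{jl}=\frac{\det\big(I+(\Gamma'+\theta b_{jl}b_{jl}^\top)S'\big)}{\det(I+\Gamma'S')}$$
does not vanish for $\theta\in[0,1]$, so it is positive.

The final pulled-back matrix is
$$S'(I+\Gamma S')^{-1}=\Gamma^{-1}-\Gamma^{-1}(S'+\Gamma^{-1})^{-1}\Gamma^{-1}.$$
Therefore
$$X\big(\Gamma-(S'+\Gamma^{-1})^{-1}\big)X^\top\in\mathcal K(t',x'). \tag{12}$$

(iii) Let $S\in\mathcal K(t,x)$ be negative definite on $E$. Choose $\lambda$ so large that $\lambda S+\Gamma^{-1}$ is negative definite on $E$. For $\varepsilon,\rho>0$, put
$$S'=-\Gamma^{-1}+\varepsilon\big(\Pi_E+\rho^{-1}\Pi_{E^\perp}\big).$$
For fixed $\varepsilon$ and small $\rho$, a Schur complement shows that $S'>\lambda S$. Hence $S'\in\mathcal K(t,x)$ by (R1). By (12) and (R1),
$$X\big(\varepsilon\Gamma-\Pi_E-\rho\,\Pi_{E^\perp}\big)X^\top\in\mathcal K(t',x').$$
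Let $\rho\to0$, and then let $\varepsilon\to0$. ∎

### H. Proof of Theorem 1

(i) Start from the triple in Lemma 7. Apply the construction of Appendix D with any regular $\eta$, for a time so short that $S(t)$ stays negative definite. Rename the end of the blend $t_1$ and the final time $t_2$. This gives a front with property 2.

Let $Y$ be the ball concentric with $\Omega_{t_2}$ with half its radius. For $y\in Y$, let $\mathrm{x}_y$ be a characteristic from (F2). On $[t_1,t_2]$, Gronwall's inequality gives
$$|\mathrm{x}_y(t)-\xi(t)|\le r(t)/2,\qquad|\mathrm{x}_y(t)-\mathrm{x}_{y'}(t)|\ge e^{-\Lambda T}|y-y'|.$$
These are the geometric claims in property 3.

(ii) Multiply $W$ by a smooth cutoff that equals one near the tube, and extend it by zero. Then $L_W$ is Lipschitz on $[0,t_2]\times\mathbb R^n$, say with constant $\Lambda'$. Define
$$L(t,x):=\min_{y\in\Omega_t}\big\{L_W(t,y)+\Lambda'|x-y|\big\}\quad(t\le t_2), \tag{13}$$
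and $L(t,\cdot):=L(t_2,\cdot)$ for $t>t_2$.

By (F1), $L$ is convex in $x$. Writing $y=\xi(t)+r(t)w$ with $|w|\le1$ shows that $L$ is Lipschitz in $(t,x)$. Also, $L\ge L_W$ everywhere, with equality in the tube. Along any trajectory,
$$\frac{d}{dt}W(t,\mathrm{x}(t))\le L_W(t,\mathrm{x}(t))\le L(t,\mathrm{x}(t)),$$
and both inequalities are equalities along $\mathrm{x}_y$. Since $W(0,\cdot)=0$, integration proves the remaining claims. ∎

### I. Proof of Corollary 1

(i) *Restricting the terminal time.* Suppose $g$ is given for times in a closed interval $I$, possibly a single point. Let $\tau^\flat$ be the point of $I$ nearest to $\tau$. For Problem $i$, extend $g$ by
$$g(\tau,x):=g(\tau^\flat,x)+(-1)^i\Lambda|\tau-\tau^\flat|. \tag{14}$$
Choose $\Lambda$ larger than the supremum of $|L|+|\dot{\mathrm{x}}|\operatorname{Lip}_x g$ along the trajectories under consideration. Then the maximum of $J$ in Problem 1, or its minimum in Problem 2, is attained only in $I$.

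(ii) The system $-f$ also satisfies Assumption 1 and is not state-affine. Apply Theorem 1 to it, starting from one of its defects. For the original system, use the stage cost $L((t_2-s)_+,x)$, and use (14) with $I=\{t_2\}$ and $g(t_2,\cdot)=0$. Reversing time in properties 1 and 3 gives $\vartheta_i(y)=W(t_2,y)$ for $y\in Y$. This proves part 1.

(iii) For part 2, use (14) with $I=\{t_2\}$ and
$$g(t_2,x):=\min_{y\in Y}\big\{\mu\varphi(y)-W(t_2,y)+(1+\operatorname{Lip}W)|x-y|\big\}.$$
This function is convex by property 2. By (5),
$$J(t_2)\ge\min_{y\in Y}\big\{\mu\varphi(y)+|\mathrm{x}(t_2)-y|\big\},$$
while $J(t_2)\le\mu\varphi(y)$ along $\mathrm{x}_y$. This identifies the value and the optimal terminal states. Finally, every closed set is the zero set of a smooth nonnegative function, which can be scaled to have Hessian at least $-I$ on $Y$. ∎

### J. Proof of Theorem 2

(i) *State-affine systems.* As in the Lax formulae of [1], take $\beta=-\dot{\mathrm{x}}$ as the decision variable. By (2), the admissible $\beta$ form a closed convex subset of $L^2$ with diameter at most $2\bar v\sqrt T$.

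Replace the integrals, maxima, and minima over time by their versions on a uniform grid of $O(1/\epsilon)$ points. This changes the objective by at most $\epsilon/2$. For Problem 1, the resulting objective is convex in $\beta$, with a Lipschitz constant depending only on $T$. Its value and a subgradient cost $O(1/\epsilon)$ queries.

For a $\Lambda$-Lipschitz convex function on a set of diameter $\Delta$ in a Hilbert space, the projected subgradient method has error at most $\Lambda\Delta/\sqrt k$ after $k$ steps [8]. This gives $O(\epsilon^{-3})$ queries. For Problem 2, repeat the method for each terminal time on the grid.

(ii) *Upper bound in (6).* Let $\phi$ be one of $L,g,c$ at a fixed time, and define
$$e(w):=\min_y\big\{\phi(y)+|y-w|^2/2\big\}.$$
The minimizer lies within distance 1 of $w$. The center-of-gravity method [8] finds $e(w)$ within $\epsilon$ using $O(n\log(1/\epsilon))$ queries. For $p\in\partial\phi(x)$, the subgradient inequality gives
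$$\phi(x)-\tfrac12|w-x-p|^2\le e(w)-\tfrac12|x-w|^2\le\phi(x).$$

Let $w$ range over a $\sqrt\epsilon$-net, of size $O(\epsilon^{-n/2})$, of a ball containing the 1-neighborhood of the reachable states. Since $|p|\le1$, the maximum of the middle expression over the net approximates $\phi$ within $O(\epsilon)$ at all reachable states.

Doing this at $O(1/\epsilon)$ times determines $L,g,c$, and hence $V_i$, within $O(\epsilon)$.

(iii) *Hard instances.* Take the objects of Theorem 1, put $c\equiv-1$, and let $\rho<\kappa$ be small. Choose $N\ge C^{-1}\rho^{-n}$ points of $Y$ at mutual distances at least $3\rho/\kappa$. Denote their trajectories by $\mathrm{x}_1,\dots,\mathrm{x}_N$. For $t\in[t_1,t_2]$, the closed balls of radius $\rho$ about the $\mathrm{x}_j(t)$ are disjoint and lie in the interior of $\Omega_t$.

Choose $K=\lfloor(t_2-t_1)/\rho^2\rfloor$ nonoverlapping subintervals of $[t_1,t_2]$ of length $\rho^2$. Let $\chi_k$ be the tent function of height one on the $k$-th interval. For a matrix of bits $\zeta\in\{0,1\}^{N\times K}$, put
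$$\theta_j:=1-\sum_k\zeta_{jk}\chi_k\ \ \text{(Problem 1)},\qquad\theta_j:=\sum_k\zeta_{jk}\chi_k\ \ \text{(Problem 2)}.$$

The bump $\psi(x):=\rho^2(1-|x|^2/\rho^2)_+^2$ is $C^{1,1}$, with $|D\psi|\le2\rho$ and $D^2\psi\le8I$. Let $g_0$ be the extension of $-W$ from the tube, defined as in (13). Then $g_0$ is convex in $x$ and $g_0\ge-W$, with equality in the tube. On $[t_1,t_2]$, define
$$g_\zeta(t,x):=g_0(t,x)-\frac\mu8\sum_j\theta_j(t)\,\psi(x-\mathrm{x}_j(t)), \tag{15}$$
and extend it by (14).

By property 2, $g_\zeta(t,\cdot)$ is convex in the interior of $\Omega_t$. Off the bumps it equals $g_0$, so it is locally convex everywhere, and hence convex. Since $|\dot\theta_j|\psi\le2$, its Lipschitz constant is bounded independently of $\rho$ and $\zeta$. Fix a subgradient selection for $g_0$. Then the answer to any query depends on at most one bit.

(iv) *Their values.* Let $\Delta=\mu\rho^2/8$. By (5), every trajectory satisfies
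$$J(\tau)\ge-\frac\mu8\sum_j\theta_j(\tau)\,\psi(\mathrm{x}(\tau)-\mathrm{x}_j(\tau))\ge-\Delta,\qquad\tau\in[t_1,t_2], \tag{16}$$
and $J(\tau)=-\Delta\theta_j(\tau)$ along $\mathrm{x}_j$.

For Problem 2, it follows that $\vartheta_2=0$ if $\zeta=0$, and $\vartheta_2=-\Delta$ otherwise.

For Problem 1, $\vartheta_1=-\Delta$ if $\zeta$ has a zero row. Conversely, suppose a trajectory has $\max_\tau J(\tau)<0$. By (16), it stays in the union of the moving balls throughout $[t_1,t_2]$. By continuity it stays in a single ball $j$, and $\theta_j$ never vanishes. Thus row $j$ is zero. Hence $\vartheta_1=0$ if there is no zero row.

(v) *Counting queries.* Distinguishing $\zeta=0$ from a matrix with one uniformly placed 1, with success probability $2/3$, needs at least $NK/3$ bit queries.

Detecting a zero row also needs $\Omega(NK)$ queries. This is known [19], and we include a proof. Put one 1 in each row, independently and uniformly. Form a second matrix by erasing the 1 in a uniformly chosen row. Fix the random seed of an algorithm that makes $q$ queries. Its outputs on the two matrices differ only if, on the first matrix, it finds the 1 in the chosen row.

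Conditionally on the other rows, it finds that 1 within its first $K/10$ queries to the row with probability at most $1/10$. At most $10q/K$ rows receive more than $K/10$ queries. The outputs of a correct algorithm differ with probability at least $1/3$, so
$$\frac13\le\frac1{10}+\frac{10q}{NK},\qquad\text{and hence}\qquad q\ge\frac{NK}{50}.$$

Finally, divide $L$ and $g_\zeta$ by a common Lipschitz bound $\Lambda$, and choose $\rho$ so that $\Delta/\Lambda=3\epsilon$. For small $\epsilon$, we have $V_i(x_0,0)=\vartheta_i(x_0)\in\{0,-3\epsilon\}$. An $\epsilon$-accurate answer thus solves the corresponding problem on bits. Since $NK$ is at least a constant times $\rho^{-n-2}$, the lower bound in (6) follows. ∎

### K. Proof of Corollary 2

We modify Appendix J(iii) so that all constants are independent of $R$. Let the ball $\{|x|\le r_0\}$ contain the tube and all reachable states of one robot.

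Extend $-W-\mu|\cdot|^2/2$ from the tube as in (13), using its Lipschitz constant on this ball. Call the resulting convex function $g^\flat$. Let $q(s)=s^2/2$ for $s\le r_0+1$, continued by its tangent line. Use the stage cost $R^{-1}\sum_rL(t,x^r)$ and
$$g_0(t,x):=R^{-1}\sum_rg^\flat(t,x^r)+\mu\,q(\|x\|).$$

The Lipschitz constants of these functions in $\|\cdot\|$ do not depend on $R$. The function $g_0$ is convex, and it is $\mu$-strongly convex on $\{\|x\|\le r_0+1\}$. On reachable states, $g_0\ge-R^{-1}\sum_rW(t,x^r)$, with equality along products of the trajectories $\mathrm{x}_y$. Hence (15) and (16) apply with bumps of radius $\rho<1$ in the norm $\|\cdot\|$.

A $\|\cdot\|$-ball of radius $s$ in $\mathbb R^{nR}$ has volume at most $(2\pi e/n)^{nR/2}s^{nR}$. Comparing with the volume of $Y^R$ shows that $Y^R$ contains $N\ge(C\rho)^{-nR}$ points at mutual distances at least $3\rho/\kappa$, with $C$ independent of $R$. Appendix J(v) gives $Q_i(\epsilon)\ge NK/50$, where $\rho^2$ is a fixed multiple of $\epsilon$. ∎

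## References

[1] D. Lee and C. J. Tomlin, "Lax formulae for efficiently solving two classes of state-constrained optimal control problems," arXiv:2109.00140, 2021.

[2] D. Lee and C. J. Tomlin, "A computationally efficient Hamilton-Jacobi-based formula for state-constrained optimal control problems," arXiv:2106.13440, 2021.

[3] Y. Kim and I. Yang, "On representation formulas for optimal control: A Lagrangian perspective," arXiv:2204.02050, 2022.

[4] J. Darbon and S. Osher, "Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere," *Res. Math. Sci.*, vol. 3, 2016.

[5] L. Grüne, K. Kleinberg, T. Kruse, and M. Sperl, "Convexity and strict convexity for compositional neural networks in high-dimensional optimal control," arXiv:2511.05339, 2025.

[6] R. T. Rockafellar and P. R. Wolenski, "Convexity in Hamilton-Jacobi theory I: Dynamics and duality," *SIAM J. Control Optim.*, vol. 39, 2000.

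[7] Y. T. Chow, J. Darbon, S. Osher, and W. Yin, "Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations," *J. Comput. Phys.*, vol. 387, 2019.

[8] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

[10] "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076, 2026.

[11] V. Nevistić and J. A. Primbs, "Constrained nonlinear optimal control: A converse HJB approach," Tech. Rep., California Institute of Technology, 1996.

[12] L. Rifford and R. O. Ruggiero, "Generic properties of closed orbits of Hamiltonian flows from Mañé's viewpoint," *Int. Math. Res. Not.*, 2012.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

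[14] A. Altarovici, O. Bokanowski, and H. Zidani, "A general Hamilton-Jacobi framework for non-linear state-constrained control problems," *ESAIM Control Optim. Calc. Var.*, vol. 19, 2013.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[17] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[18] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[19] T. S. Jayram, R. Kumar, and D. Sivakumar, "Two applications of information complexity," in *Proc. 35th ACM Symp. Theory of Computing*, 2003.
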